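\documentclass[a4paper,twoside,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{example}{Example}

\title[Freezing time under random stubbornness]{Mixed Hegselmann-Krause Dynamics:\\ freezing time under random stubbornness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks

\begin{abstract}
In the mixed Hegselmann-Krause (HK) model, each of $n$ agents moves its opinion toward the average of the opinions within distance $\epsilon$, by an amount set by its degree of stubbornness. In dimension at least two, clusters that have almost collapsed can still come into contact, so the known convergence bounds do not say when the graph of neighbors stops changing. We ask for which laws of stubbornness the expectation of this freezing time is bounded over all initial opinions. We answer the question when the stubbornness vectors are i.i.d.\ in time, every agent updates with positive probability, and at most one agent at a time is absolutely open-minded. The only obstruction is a linear one, which we call resonance. It cannot occur if the update sets separate the agents, and then the bound is polynomial for rational degrees of stubbornness. For the asynchronous HK model in any dimension, the clusters have diameter at most $\delta$ and convex hulls more than $\epsilon$ apart after an expected $O(n^5+n\log(\epsilon/\delta))$ steps. The earlier bound $O(n^5+n^3(\epsilon/\delta)^2)$ concerns only the first time that the clusters are small.
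\end{abstract}

\maketitle

\section{introduction}
The Hegselmann-Krause (HK) model describes agents who listen only to opinions close to their own. Let $[n]=\{1,\ldots,n\}$ with $n\geq2$, and let $\epsilon>0$ be a confidence bound. The mixed model of Li \cite{mhk,nd} is
\begin{equation}\label{mHK}
x_i(t+1)=\alpha_i(t)x_i(t)+\frac{1-\alpha_i(t)}{|N_i(t)|}\sum_{j\in N_i(t)}x_j(t),
\end{equation}
where
$$\begin{array}{rcl}
x_i(t)&\in&\R^d\hbox{ is the opinion of agent $i$},\\[3pt]
N_i(t)&=&\{j\in[n]:\norm{x_i(t)-x_j(t)}\leq\epsilon\}\hbox{ is its set of neighbors},\\[3pt]
\alpha_i(t)&\in&[0,1]\hbox{ is its degree of stubbornness},
\end{array}$$
and the norm is Euclidean. The \emph{update set} is $U_t=\{i:\alpha_i(t)<1\}$, and agent $i$ is \emph{absolutely open-minded} if $\alpha_i(t)=0$. If all members of $U_t$ are absolutely open-minded, we obtain
\begin{itemize}
\item the synchronous HK model when $U_t=[n]$, and
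\item the asynchronous HK model when the $U_t$ are independent uniform singletons.
\end{itemize}
Throughout, $x(0)$ is deterministic and the vectors $\alpha(t)$, $t\geq0$, are i.i.d.\ with law $\mu$. The coordinates of $\alpha(t)$ may be dependent. We write $S$ for the support of $U_0$ and assume that
$$\rho:=\min_{i\in[n]}E(1-\alpha_i(0))>0,$$
that is, $S$ covers $[n]$. We abbreviate almost surely to a.s.

\begin{definition}
The \emph{profile} $\mathscr{G}(t)$ is the graph on $[n]$ joining distinct agents that are neighbors at time $t$. The \emph{freezing time} is
$$T=\inf\{t\geq0:\mathscr{G}(s)=\mathscr{G}(t)\hbox{ for all }s\geq t\}.$$
\end{definition}

\begin{definition}
Let $0<\delta\leq\epsilon$. A component of the profile is \emph{$\delta$-trivial} if its opinions have diameter at most $\delta$. A state is a \emph{$\delta$-equilibrium} if all components are $\delta$-trivial and their convex hulls are pairwise more than $\epsilon$ apart. Let $\tau_\delta$ be the first time that all components are $\delta$-trivial, and let $T_\delta$ be the first time of a $\delta$-equilibrium.
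\end{definition}

The convex hull of a complete component can only shrink in the next step. Hence a $\delta$-equilibrium is never left, and $\max(\tau_\delta,T)\leq T_\delta$. The synchronous model terminates in $O(n^4)$ steps \cite{mar}. For random updates, the following is known.

\begin{theorem}[\cite{nd}]\label{old1}
Suppose that $S$ contains a partition of $[n]$ whose blocks have probability at least $p_0$ each, and that $\alpha_i(t)\leq\gamma<1$ for $i\in U_t$. Then $T<\infty$ a.s., and
$$E(\tau_\delta)\leq\frac{n^{10}}{8(1-\gamma)^2p_0}\Big(\frac{\epsilon}{\delta}\Big)^2.$$
\end{theorem}
In \cite{nd}, only the sets $U_t$ need to be i.i.d. The profile is shown there to be frozen from time $\tau_{\epsilon/M}$ on, for a random $M$. The estimate for fixed $\delta$ does not control the expectation of that time.

\begin{theorem}[\cite{ber}]\label{old2}
For the asynchronous HK model, $E(\tau_\delta)=O(n^5+n^3(\epsilon/\delta)^2)$.
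\end{theorem}
This improves the bound $2n^9(\epsilon/\delta)^2$ of \cite[Theorem 5]{ts}. The latter is stated for $T_\delta$, but its proof counts the times at which some component is not $\delta$-trivial, and so bounds $\tau_\delta$. The two times agree for $d=1$.

For $d\geq2$ they differ, because a shrinking cluster can move into the range of another one. Example 3 of \cite{mhk} is a deterministic mixed system that never reaches a $\delta$-equilibrium. Arbitrarily late contacts are also known for deterministic HK dynamics on social networks \cite{pft}. This leads to our question: \emph{which laws $\mu$ make $E(T)$ bounded over all initial opinions?}

\section{main results}
\begin{definition}
Let $C,D\subset[n]$ be disjoint and nonempty. The \emph{free dynamics} on $(C,D)$ is \eqref{mHK} on $C\cup D$, with $N_i(t)$ replaced by $C$ for $i\in C$ and by $D$ for $i\in D$. The law $\mu$ is \emph{resonant} if, for some $(C,D)$ and some nonconstant vector $z\in\R^{C\cup D}$ of scalar initial opinions, the two groups a.s.\ converge to the same limit under the free dynamics.
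\end{definition}

We use the following assumption. It holds for the asynchronous model and whenever all degrees of stubbornness are positive.
\begin{equation}\label{H}\tag{H}
\hbox{A.s., at most one agent is absolutely open-minded at each time.}
\end{equation}

\begin{theorem}\label{T1}
Assume \eqref{H} and let $d\geq2$.
\begin{enumerate}
\item[(i)] If $\mu$ is not resonant, there is a finite $c(\mu)$, depending only on $\mu$, such that for all $x(0)$ and $0<\delta\leq\epsilon$,
$$E(T)\leq E(T_\delta)\leq c(\mu)+\frac{2}{\rho}\log\frac{\epsilon}{\delta}.$$
\item[(ii)] If $\mu$ is resonant, then $\sup_{x(0)}P(T>m)=1$ for every $m$. Moreover, for some $x(0)$, a.s.\ $T_\delta=\infty$ for all $0<\delta\leq\epsilon$.
\end{enumerate}
Part (i) also holds without \eqref{H} if $\mu$ has finite support.
\end{theorem}

Resonance can be excluded by looking at $S$ alone. Say that $S$ \emph{separates} the agents if, for all $i\neq j$, some member of $S$ contains exactly one of $i$ and $j$. Equivalently,
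$$p:=\min_{i\neq j}\min\big\{P(i\in U_0),\ P(|U_0\cap\{i,j\}|=1)\big\}>0.$$

\begin{theorem}\label{T2}
If $S$ separates the agents, then $\mu$ is not resonant. If in addition \eqref{H} holds and all $\alpha_i(t)$ are multiples of $1/K$ for an integer $K\geq2$, then for all $d$, $x(0)$ and $0<\delta\leq\epsilon$,
$$E(T_\delta)\leq c\,\frac{n^{26}\log K}{p\rho^2}+\frac{2}{\rho}\log\frac{\epsilon}{\delta},$$
where $c$ is an absolute constant.
\end{theorem}
We have not optimized the exponent. The bound does not involve the probabilities of individual update sets, which may be exponentially small in $n$.

\begin{corollary}\label{C1}
Let $n\geq3$ and $d\geq2$. Assume that $\alpha_i(t)=a_i$ for $i\in U_t$, where $a_1,\ldots,a_n\in(0,1)$ are constants. Then $\sup_{x(0)}E(T)<\infty$ if and only if $S$ separates the agents.
\end{corollary}
In this setting, one pair of agents who always update together makes the freezing time unbounded. If $S$ is a partition, the expected freezing time is bounded exactly when all blocks are singletons.

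\begin{theorem}\label{T3}
For the asynchronous HK model, for all $d$, $x(0)$ and $0<\delta\leq\epsilon$,
$$E(T)\leq E(T_\delta)\leq 8n^5+c\,n^4\log n+2n\log\frac{\epsilon}{\delta},$$
where $c$ is an absolute constant. For some $x(0)$, $E(T_\delta)\geq\frac n2\log_2(\epsilon/\delta)$.
\end{theorem}
This strengthens Theorem \ref{old2} in two ways: the state reached is permanent, and the term in $\delta$ has the optimal order. Taking $\delta=\epsilon$ gives $E(T)=O(n^5)$.

\section{the mixed model}
By scaling, we take $\epsilon=1$. We write $b_i(t)=1-\alpha_i(t)$ and let $\mathscr{B}$ be the support of $b(0)$. A prime denotes the transpose. We begin with three properties that show the scope of the results.

\begin{property}
The freezing time can be unbounded even if all $\alpha_i(t)\in\{0,1\}$.
\end{property}
\begin{example}
Let $n=4$, let $U_t$ be uniform on $\{\{1,2\},\{3,4\}\}$, and let $\alpha_i(t)=0$ on $U_t$. For an integer $m\geq1$, put $v=(2^{-m},1)$ and start from
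$$x_1=(0,0),\quad x_3=(1,0),\quad x_2=x_1+v,\quad x_4=x_3+v.$$
The components $\{1,3\}$ and $\{2,4\}$ move in parallel, and $x_2(t)-x_3(t)=(2^{-m}-2^{-t},1)$ for $t\leq m$. The first new edge appears at time $m$, whatever the update sets are.
\end{example}

\begin{property}
Resonance can occur although no two of the $b_i(0)$ are proportional.
\end{property}
\begin{example}
Let $b(t)=(\frac12,\frac12,\frac12,\frac12)+\zeta_t(1,-1,2,-2)$ with $\zeta_t$ uniform on $\{\pm\frac18\}$. Take $C=\{1,2\}$, $D=\{3,4\}$ and $z=(2,-2,1,-1)$. The deviations from the group means are halved at each step. Both means start at $0$ and change by $-2^{1-t}\zeta_t$ at time $t$.
\end{example}

\begin{property}
Assumption \eqref{H} cannot be dropped from Theorem \ref{T1}(ii).
\end{property}
\begin{example}
For $n\geq3$, the synchronous model is resonant, with $C=\{1,2\}$, $D=\{3\}$ and $z=(1,-1,0)$. Its termination time is bounded by \cite{mar}.
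\end{example}

The proofs have two parts. An energy argument controls the time during which the clusters are not tiny. While they are tiny, two of them remain undecided only if their random limit lies close to a certain quadric, and we show that this is unlikely.

\subsection*{Energy}
Omitting the time, let
$$g_i=\frac1{|N_i|}\sum_{j\in N_i}(x_j-x_i),\quad Y=\sum_{i}\sum_{j\in N_i}\norm{x_i-x_j}^2,\quad Z=\sum_{i,j}\norm{x_i-x_j}^2\wedge1.$$
Then $0\leq Z\leq n^2$, and $Z-Y$ is an integer determined by the profile.

\begin{definition}
A state is \emph{calm} if $Y\leq1/(8n^2)$. It is \emph{settled} if it is calm and the convex hulls of its components are pairwise more than $1$ apart. A time $t\geq1$ is a \emph{contact time} if $x(t-1)$ is calm and $\mathscr{G}(t)\neq\mathscr{G}(t-1)$.
\end{definition}

The energy inequality in the next proof comes from \cite{ts,mhk}, and the cut argument comes from \cite{ber}.

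\begin{lemma}\label{energy}
If $x(t-1)$ is calm, then $x(t)$ is calm if and only if $t$ is not a contact time. The expected number of noncalm times, and hence of contact times, is at most $4n^5/\rho$. For the asynchronous model, these two expectations are at most $8n^5$ and $n^3$, respectively.
\end{lemma}

\begin{proof}
Let $u_i=b_ig_i$ be the step of agent $i$ at time $t$. Bound each term of $Z(t+1)$ by the squared distance if the pair was adjacent at time $t$, and by $1$ otherwise. This gives
$$Z(t)-Z(t+1)\geq4\sum_i|N_i|\langle g_i,u_i\rangle-\sum_i\sum_{j\in N_i}\norm{u_i-u_j}^2.$$
The last double sum is at most $4\sum_i(|N_i|-1)\norm{u_i}^2$. For an asynchronous update of agent $i$, it equals $2(|N_i|-1)\norm{g_i}^2$. Therefore
\begin{equation}\label{drop}
Z(t)-Z(t+1)\geq\begin{cases}4\sum_ib_i\norm{g_i}^2&\hbox{always},\\ 2|N_i|\norm{g_i}^2&\hbox{for an asynchronous update of }i.\end{cases}
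\end{equation}

In a calm state, all edges have length at most $1/(4n)$. So the components are complete, their edges survive the next step, and each agent moves by at most $1/(4n)$. A new edge is then longer than $1-1/(2n)$, and the new state is not calm. If there is no new edge, then $Y$ does not increase, by \eqref{drop}. This proves the first statement.

We claim that every noncalm state satisfies
\begin{equation}\label{force}
\sum_i|N_i|\norm{g_i}^2\geq\frac1{16n^2}.
\end{equation}
If all edges have length at most $1/2$, the components are complete and the left side equals $Y/2$. Otherwise, take an edge $kl$ longer than $1/2$. Let $v$ be the unit vector along $x_l-x_k$, and let $J=\{i:\langle x_i,v\rangle\leq\langle x_k,v\rangle\}$. Then
$$\sum_{i\in J}|N_i|\langle g_i,v\rangle=\sum_{i\in J}\sum_{j\in N_i\setminus J}\langle x_j-x_i,v\rangle>\frac12.$$
Since $\sum_i|N_i|\leq n^2$, the Cauchy-Schwarz inequality gives \eqref{force}. By \eqref{drop} and \eqref{force}, the expected decrease of $Z$ from a noncalm state is at least $\rho/(4n^3)$, and at least $1/(8n^3)$ in the asynchronous model. The bounds on noncalm times follow.

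Finally, let $t$ be a contact time of the asynchronous model. Let $i$ be the agent that has just moved, and let $j$ be a new neighbor of $i$. Then $i$ is the only new neighbor of $j$, so at time $t$,
$$|N_j|\norm{g_j}\geq1-\frac1{4n}-\frac{n-2}{4n}\geq\frac34.$$
With conditional probability $1/n$, agent $j$ updates next, and then $Z(t+1)\leq Z(t-1)-1/n$. Since $Z(t-1)$ exceeds an integer by at most $1/(8n^2)$, this implies $\lfloor Z(t+1)\rfloor<\lfloor Z(t-1)\rfloor$. Contact times are at least two apart, so this happens at most $n^2$ times. Hence the expected number of contact times is at most $n^3$.
\end{proof}

For $d=1$, every calm state is settled, so $E(T)\leq4n^5/\rho$ whether or not $\mu$ is resonant.

\subsection*{Two free clusters}
Fix $(C,D)$, let $k=|C|+|D|$, and restrict all vectors to $C\cup D$. Define
\begin{align*}
X&=\Big\{\pi\in\R^{C\cup D}:\sum_{i\in C}\pi_i=1,\ \sum_{i\in D}\pi_i=-1\Big\},\\
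\Delta&=\{\pi\in X:\pi\geq0\hbox{ on }C,\ \pi\leq0\hbox{ on }D\}.
\end{align*}
The set $\Delta$ is a product of two simplices and has diameter at most $2$. As $\pi$ ranges over $\Delta$, the vector $\pi'x=\sum_i\pi_ix_i$ ranges over the differences between a point in the convex hull of $C$ and a point in that of $D$.

Let $X_0=X-X$, and let $\Pi$ be the orthogonal projection onto $X_0$, which subtracts the group means. The free dynamics is
$$z(t+1)=W_{b(t)}z(t),\qquad W_b=I-\diag(b)\Pi.$$
The matrix $W_b$ is stochastic and block diagonal, so $f_b(\pi)=W_b'\pi$ maps $X$ into $X$ and $\Delta$ into $\Delta$. Its linear part $A_b:X_0\to X_0$ satisfies
$$\Pi W_b=A_b\Pi,\qquad\langle u,A_bv\rangle=\sum_i(1-b_i)u_iv_i\quad(u,v\in X_0).$$
Thus $A_b$ is symmetric and $0\leq A_b\leq I$. A nonzero vector of $X_0$ has at least two nonzero entries, so $A_b$ and $W_b$ are invertible if at most one $b_i$ equals $1$. Also,
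\begin{equation}\label{contract}
E\norm{A_{b(0)}u}^2\leq E\langle u,A_{b(0)}u\rangle\leq(1-\rho)\norm{u}^2.
\end{equation}
The same computation applies to the deviations of a single group from its mean.

Let $F_t=f_{b(0)}\circ\cdots\circ f_{b(t-1)}$, so that $\pi'z(t)=F_t(\pi)'z(0)$. The sets $\Delta_t=F_t(\Delta)$ are nested. Iterating \eqref{contract} on an orthonormal basis gives
\begin{equation}\label{diam}
E\big((\diam\Delta_t)^2\big)\leq4ne^{-\rho t}.
\end{equation}
Hence the $\Delta_t$ a.s.\ shrink to a point $\xi$, and $F_t$ converges to the constant map $\xi$. Each group converges to a consensus, and the two limits differ by $\xi'z(0)$.

Let $\Gamma$ be the support of $\xi$. We have $\xi=F_t(\tilde\xi)$, where $\tilde\xi$ is a copy of $\xi$ independent of $F_t$. In particular, $f_b(\Gamma)\subset\Gamma$ for $b\in\mathscr{B}$. Every affine function on $X$ has the form $\pi\mapsto\pi'z$, and it is zero exactly when $z$ is constant. Therefore
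\begin{equation}\label{span}
\mu\hbox{ is not resonant}\iff\Gamma\hbox{ affinely spans }X\hbox{ for every }(C,D).
\end{equation}

Let $\mathcal{Q}$ be the space of polynomials of degree at most $2$ on $X$, and set
$$h_{C,D}(t)=\sup_{q\in\mathcal{Q}}P\big(q\circ F_t\hbox{ is a nonzero polynomial with a zero in }\Delta\big).$$
These events decrease with $t$. Conditioning on $F_t$ shows that
$$h_{C,D}(t+s)\leq h_{C,D}(t)\,h_{C,D}(s).$$
So $h=\max_{C,D}h_{C,D}$ is nonincreasing and submultiplicative. Put
$$\Lambda=\sum_{t\geq0}\min\{1,n^2h(t)\}.$$

\begin{lemma}\label{reduce}
For all $d$, $x(0)$ and $0<\delta\leq1$,
$$E(T_\delta)\leq\frac{4n^5}\rho+\Big(1+\frac{4n^5}\rho\Big)\Lambda+\frac2\rho\Big(1+\log\frac1\delta\Big).$$
For the asynchronous model, $E(T_\delta)\leq8n^5+(1+n^3)\Lambda+2n(1+\log(1/\delta))$.
\end{lemma}

\begin{proof}
We may assume $\Lambda<\infty$. Suppose that $x(0),\ldots,x(t)$ are calm and $x(t)$ is not settled. Up to time $t$, the profile is constant and the components follow the free dynamics. Two of them, $C$ and $D$, have convex hulls at distance at most $1$ at time $t$. For $q(\pi)=\norm{\pi'x(0)}^2-1$, the polynomial
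$$q\circ F_t(\pi)=\norm{\pi'x(t)}^2-1$$
is positive at the vertices of $\Delta$ and nonpositive somewhere in $\Delta$. By a union bound over pairs of components, the event supposed has probability at most $n^2h(t)$.

By the strong Markov property, each maximal run of calm times contains at most $\Lambda$ unsettled times in conditional expectation. The number of runs is at most one plus the number of contact times. By Lemma \ref{energy}, the expectation of the first settled time $T^*$ is bounded by the first two terms of each estimate.

From $T^*$ on, the state is settled and the profile is constant. For a complete component $C$ with mean $\bar x$, the contribution to $Y$ is $2|C|\sum_{i\in C}\norm{x_i-\bar x}^2$. So \eqref{contract} gives $E(Y(T^*+t))\leq(1-\rho)^t$. A settled state with $Y\leq\delta^2$ is a $\delta$-equilibrium, whence
$$P(T_\delta>T^*+t)\leq\min\{1,\delta^{-2}(1-\rho)^t\}.$$
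Summing over $t$ gives the last term.
\end{proof}

\subsection*{The dichotomy}
By \eqref{span}, nonresonance keeps $\Gamma$ out of hyperplanes, but we need to keep it out of quadrics. General self-affine sets can lie on a parabola without lying on a line; see \cite{fk}. Here the symmetry of $A_b$ prevents this.

\begin{lemma}\label{quadric}
Assume that $\mu$ is not resonant, and fix $(C,D)$.
\begin{enumerate}
\item[(a)] Under \eqref{H}, no nonzero $q\in\mathcal{Q}$ vanishes on $\Gamma$.
\item[(b)] If $\mu$ has finite support, there is a finite composition $e$ of maps $f_b$, $b\in\mathscr{B}$, such that no nonzero polynomial $q\circ e$, $q\in\mathcal{Q}$, vanishes on $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a finite composition $F$ of maps $f_b$, $b\in\mathscr{B}$, a \emph{word}, and denote its linear part by $A_F$. In case (a), we allow only vectors $b$ with at most one entry equal to $1$. In both cases $F_t$ is a.s.\ a word. Reversing a word transposes its linear part.

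In case (a), let $e$ be the identity. In case (b), take a word $F$ with $A_F$ of minimal rank, and let $e$ be $F$ composed with its reversal. In both cases, $\Sigma=A_e$ is positive semidefinite and has minimal rank among all words.

The affine space $X_e=e(X)$ is parallel to the range of $\Sigma$, which we equip with the inner product $\langle\Sigma^{-1}u,v\rangle$. Adjoints, gradients and Hessians below refer to this inner product. For each word $F$, the restriction $\phi_F$ of $e\circ F$ to $X_e$ is a bijection of $X_e$, because $e\circ F\circ e$ has the same rank as $e$. Its linear part is $L=\Sigma A_F$. The adjoint $L^*=\Sigma A_F'$ is the linear part belonging to the reversed word. The set $e(\Gamma)$ is mapped into itself by every $\phi_F$, and it affinely spans $X_e$ by \eqref{span}.

Let $\mathcal{I}$ be the space of polynomials of degree at most $2$ on $X_e$ that vanish on $e(\Gamma)$. We must show that $\mathcal{I}=0$. This space is invariant under composition with each $\phi_F$, and it contains no nonzero affine function. So it has a basis $(q_i)$ whose Hessians $H_i$ satisfy $\tr(H_iH_j)=\delta_{ij}$.

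Fix $F$ and write $q_i\circ\phi_F=\sum_jr_{ij}q_j$. Differentiating,
$$L^*(\nabla q_i)\circ\phi_F=\sum_jr_{ij}\nabla q_j,\qquad L^*H_iL=\sum_jr_{ij}H_j.$$
Thus $r_{ij}=\tr(H_iLH_jL^*)$. The reversed word shows that $LH_jL^*$ lies in the span of the $H_i$, so $LH_jL^*=\sum_ir_{ij}H_i$. Therefore the affine vector field $G=\sum_iH_i\nabla q_i$ satisfies
$$G\circ\phi_F=\sum_{i,j}r_{ij}H_i(L^*)^{-1}\nabla q_j=\sum_jLH_j\nabla q_j=LG.$$
Take $F=F_t$, evaluate at a point of $e(\Delta)$, and let $t\to\infty$. Since $A_{F_t}\to0$, we get $G(e(\xi))=0$ a.s. Hence $G$ vanishes on $e(\Gamma)$, and so on all of $X_e$. Its linear part $\sum_iH_i^2$ is then zero. The trace of this linear part is $\dim\mathcal{I}$.
\end{proof}

Next we describe resonance. Products and quotients of vectors are taken entrywise. The argument is of the kind used to classify linear codes with small entrywise products \cite{mz}.

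\begin{lemma}\label{structure}
Assume that no two of the random variables $b_i(0)$ are a.s.\ proportional. Suppose that, for the pair $(C,D)$, the space $V_0=\{z:\xi'z=0\hbox{ a.s.}\}$ contains a nonconstant vector. Then $k\geq4$, and there are $w,\theta\in\R^{C\cup D}$ such that
\begin{enumerate}
\item[(a)] $w$ has no zero entry, $\theta$ has distinct entries, and $w,\theta w\in V_0$;
\item[(b)] on $C\cup D$, each $b\in\mathscr{B}$ equals $\bar b\,(c_0\one+c_1\theta)$ for some $c_0,c_1\in\R$, where $\bar b=E(b(0))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $f_b(\Gamma)\subset\Gamma$, we have $W_bV_0\subset V_0$, and so $b\,\Pi V_0\subset V_0$, for $b\in\mathscr{B}$. Let $\mathcal{L}$ be the span of the vectors $b/\bar b$, $b\in\mathscr{B}$. It contains $\one$. With $V_1=\bar b\,\Pi V_0$, we get
$$V_1\subset V_0\quad\hbox{and}\quad vV_1\subset V_0\hbox{ for all }v\in\mathcal{L}.$$
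The kernel of $\Pi$ meets $V_0$ exactly in the constants. So $r=\dim V_1$ satisfies $\dim V_0=r+1$ and $1\leq r\leq\dim X_0=k-2$. Also, $V_1\subset\bar bX_0$ contains no coordinate vector.

By nonproportionality, no two coordinates agree on all of $\mathcal{L}$, so some $\theta\in\mathcal{L}$ has distinct entries. Define $V_{j+1}=\{y\in V_j:\theta y\in V_j\}$ for $j\geq1$. Multiplication by $\theta$ embeds $V_j/V_{j+1}$ in $V_{j-1}/V_j$, so all these quotients have dimension at most $1$. Hence there is a nonzero $w\in V_r$, and
$$w,\theta w,\ldots,\theta^{r-1}w\in V_1,\qquad\theta^rw\in V_0.$$
These $r+1$ vectors are independent. Otherwise $V_1$ would contain a nonzero subspace invariant under multiplication by $\theta$, and thus a coordinate vector. So they form a basis of $V_0$. Since $\one\in V_0$, the vector $w$ has no zero entry, which proves (a). Since $w/\bar b\in X_0$, both groups have at least two members, and $k\geq4$.

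Let $v\in\mathcal{L}$. For $0\leq j<r$ we have $v\theta^jw\in V_0$, so $v\theta^j=\psi_j(\theta)$ for a polynomial $\psi_j$ of degree at most $r$. For $j<r-1$, the polynomial $\psi_{j+1}(s)-s\psi_j(s)$ has degree at most $r+1<k$ and has $k$ distinct roots, so it is zero. Thus $\psi_{r-1}(s)=s^{r-1}\psi_0(s)$, and $\psi_0$ has degree at most $1$. This proves (b).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T1}]
(i) By Lemma \ref{reduce} and submultiplicativity, it suffices to show that each $h_{C,D}$ takes a value less than $1$. Let $e$ be the identity if \eqref{H} holds, and the map of Lemma \ref{quadric}(b) otherwise. If $e$ has $r\geq0$ factors, then $P(F_r=e)>0$.

Let $\mathcal{Q}_e=\{q\circ e:q\in\mathcal{Q}\}$. For nonzero $q\in\mathcal{Q}_e$, the quantity $\min_{\Delta_t}|q|$ increases to $|q(\xi)|$, which is positive with positive probability by Lemma \ref{quadric}. So there are $t$ and $\eta>0$ with $P(\min_{\Delta_t}|q|>\eta)>\eta$. On this event, no polynomial within $\eta$ of $q$ on $\Delta$ has a zero in $\Delta_t$. By compactness of the unit sphere of $\mathcal{Q}_e$, we can choose $t$ and $\eta\in(0,1)$ such that
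$$P(q\hbox{ has no zero in }\Delta_t)\geq\eta\quad\hbox{for all nonzero }q\in\mathcal{Q}_e.$$
Conditioning on $F_r=e$ gives $h_{C,D}(r+t)\leq1-\eta P(F_r=e)<1$.

(ii) We first find $(C,D)$ and $z$ such that, under the free dynamics,
\begin{equation}\label{gap}
\gamma(t):=\min_{i\in C,\,j\in D}|z_i(t)-z_j(t)|\ \hbox{ is a.s.\ positive for all $t$ and tends to }0.
\end{equation}
Resonance implies $n\geq3$, since a group of one agent does not move.

Suppose that $b_i(0)=\lambda b_j(0)$ a.s.\ for some $i\neq j$. Then $\lambda>0$. Take $C=\{i,j\}$, any singleton $D=\{l\}$ outside $C$, and $(z_i,z_j,z_l)=(\lambda,-1,0)$. Then
\begin{equation}\label{twins}
z(t)=z\prod_{s<t}\Big(1-\frac{b_i(s)+b_j(s)}2\Big).
\end{equation}
The product tends to $0$ and its factors are positive by \eqref{H}, so \eqref{gap} holds.

Otherwise, Lemma \ref{structure} applies to some $(C,D)$. For $i\in C$ and $j\in D$, the form $z\mapsto z_i-z_j$ cannot vanish at both $w$ and $\theta w$. By \eqref{H}, each $W_{b(t)}$ a.s.\ maps $V_0$ bijectively to itself. So, a.s., the $z\in V_0$ for which some $\gamma(t)$ is zero form a countable union of proper subspaces. By Fubini's theorem, Lebesgue almost every $z\in V_0$ satisfies \eqref{gap}.

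We now place the groups on parallel lines, extending Example 3 of \cite{mhk}. Scale $z$ so that its entries differ by at most $1$. For $0\leq\eta<\gamma(0)$, put
$$x_i(0)=(z_i,0)\hbox{ for }i\in C,\qquad x_j(0)=(z_j,\sqrt{1-\eta^2})\hbox{ for }j\in D$$
in a plane of $\R^d$. Place the other agents far from these and from each other. The groups are complete components and follow the free dynamics until
$$\sigma_\eta=\inf\{t:\gamma(t)\leq\eta\},$$
when an edge appears between them. By \eqref{gap}, $\sigma_\eta$ is a.s.\ finite for $\eta>0$ and tends to infinity as $\eta\downarrow0$. Since $T\geq\sigma_\eta$ for $\eta>0$, we obtain $P(T>m)\to1$.

For $\eta=0$, the groups remain distinct components forever. Their convex hulls always contain their respective limits, which are at distance exactly $1$. So no state is a $\delta$-equilibrium.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T2}, first statement]
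If $S$ separates the agents, no two of the $b_i(0)$ are proportional. Suppose that $\mu$ is resonant, and apply Lemma \ref{structure}. Since $k\geq4$, there are two agents $i,j\in C\cup D$ at which $\theta$ is neither maximal nor minimal. A nonnegative vector $c_0\one+c_1\theta$ vanishes at such an agent only if $c_0=c_1=0$. Hence $b_i=0$ if and only if $b_j=0$, for all $b\in\mathscr{B}$. So $S$ does not separate $i$ and $j$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{C1}]
Here \eqref{H} holds. If $S$ separates the agents, use the statement just proved and Theorem \ref{T1}(i). If it does not separate $i$ and $j$, then $b_i(0)$ and $b_j(0)$ are proportional. Then $\mu$ is resonant by \eqref{twins}, and Theorem \ref{T1}(ii) applies.
\end{proof}

\subsection*{Explicit bounds}
Fix $(C,D)$. Delete one coordinate from each group, and use the remaining $k-2$ entries of $\pi$ as coordinates on $X$. The monomials in these coordinates form a basis of $\mathcal{Q}$ with $\binom k2\leq n^2/2$ elements. Let $\norm{q}$ be the largest absolute value of a coefficient of $q$.

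Each monomial is $2$-Lipschitz on $\Delta$. So if $q$ has a zero in $\Delta_t$, then $|q(\xi)|\leq n^2\norm{q}\diam\Delta_t$. By \eqref{diam} and Markov's inequality, for every $\eta>0$,
\begin{equation}\label{small}
h_{C,D}(t)\leq\sup_{q\neq0}P\big(|q(\xi)|<\eta\norm{q}\big)+4n^5\eta^{-2}e^{-\rho t}.
\end{equation}

To bound the first term, we show that the random maps escape from subspaces, and then use integrality to pass from nonzero values to values that are not too small. This strategy is familiar from random walks on linear groups \cite{bg,bb}. We need polynomial dependence on the dimension. For this we use an extremal subspace, as in the construction of Harder-Narasimhan filtrations.

For an affine map $F$ of $X$, let $R_F$ be the operator $q\mapsto q\circ F$ on $\mathcal{Q}$, and write $R_b=R_{f_b}$. The space $\mathcal{E}$ of all operators on $\mathcal{Q}$ has dimension $M\leq n^4/4$. Let $\mathcal{N}\subset\mathcal{E}$ consist of the operators whose values are constant polynomials. Let $\tilde F_t$ be obtained from $F_t$ by replacing each factor, independently with probability $1/2$, by the identity. Put $\kappa=n^{-8}$.

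\begin{lemma}\label{escape}
Assume that \eqref{H} holds, $\mu$ has finite support, and $S$ separates the agents. There is an integer $1\leq t\leq n^8/p$ such that every subspace $\mathcal{M}\subset\mathcal{E}$ with $P(R_{\tilde F_t}\in\mathcal{M})>1-\kappa$ contains $\mathcal{N}$.
\end{lemma}

\begin{proof}
For subspaces $\mathcal{M}\subset\mathcal{E}$, define
$$\Phi_t(\mathcal{M})=P(R_{\tilde F_t}\in\mathcal{M})+\kappa(\codim\mathcal{M})^2.$$
This function takes finitely many values, and its maximum $m_t$ lies in $[1,17/16]$. If $\mathcal{M}_1\neq\mathcal{M}_2$ have the same dimension, then inclusion-exclusion and the strict convexity of the square give
\begin{equation}\label{super}
\Phi_t(\mathcal{M}_1)+\Phi_t(\mathcal{M}_2)\leq\Phi_t(\mathcal{M}_1+\mathcal{M}_2)+\Phi_t(\mathcal{M}_1\cap\mathcal{M}_2)-2\kappa\leq2m_t-2\kappa.
\end{equation}
Since $\lfloor n^8/p\rfloor\kappa p\geq1/2$, some $1\leq t\leq n^8/p$ satisfies $m_{t-1}-m_t<\kappa p$. Let $\mathcal{M}_0$ maximize $\Phi_t$. Condition on the last factor of $\tilde F_t$, and write $b=b(t-1)$. The operator $R_b$ is invertible by \eqref{H}, so \eqref{super} yields
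$$m_t=\tfrac12E\big(\Phi_{t-1}(\mathcal{M}_0)+\Phi_{t-1}(R_b^{-1}\mathcal{M}_0)\big)\leq m_{t-1}-\kappa P(R_b\mathcal{M}_0\neq\mathcal{M}_0).$$
Hence the event $R_b\mathcal{M}_0=\mathcal{M}_0$ has probability greater than $1-p$.

Let $\hat\mu$ be $\mu$ conditioned on this event, and mark the objects belonging to $\hat\mu$ with a hat. By the definition of $p$, its update sets still cover $[n]$ and separate the agents. By the first statement of Theorem \ref{T2} and Lemma \ref{quadric}(a), evaluations at points of $\hat\Gamma$ span the dual of $\mathcal{Q}$.

Since $m_t\geq1>\kappa M^2$, the space $\mathcal{M}_0$ contains an invertible operator $R_F$. By invariance, it contains $R_{\hat F_s}R_F$ for all $s$. Letting $s\to\infty$ and using that $\mathcal{M}_0$ is closed, we see that it contains the operator sending $q$ to the constant $(R_Fq)(\pi)$, for every $\pi\in\hat\Gamma$. These operators span $\mathcal{N}$, so $\mathcal{N}\subset\mathcal{M}_0$.

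Finally, let $P(R_{\tilde F_t}\in\mathcal{M})>1-\kappa$. If $\mathcal{M}$ did not contain $\mathcal{M}_0$, then passing from $\mathcal{M}_0$ to $\mathcal{M}_0\cap\mathcal{M}$ would lower the first term of $\Phi_t$ by less than $\kappa$ and raise the second by at least $\kappa$. This contradicts maximality.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T2}, second statement]
Fix $(C,D)$, take $t$ from Lemma \ref{escape}, and set
$$J=K|C||D|,\qquad\eta=(2MJ^{2t})^{-M}.$$
A product of at most $t$ matrices $W_b$ is stochastic with entries in $J^{-t}\mathbf{Z}$. So the coordinates of any value $F$ of $\tilde F_t$ are affine functions with coefficients in $J^{-t}\mathbf{Z}\cap[-1,1]$. In the monomial basis, $J^{2t}R_F$ is therefore an integer matrix with entries at most $2J^{2t}$ in absolute value.

We claim that for every nonzero $q\in\mathcal{Q}$ and every $\pi\in\Delta$,
\begin{equation}\label{ball}
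P\big(|q(\tilde F_t(\pi))|<\eta\norm{q}\big)\leq1-\kappa.
\end{equation}
Suppose not, and let $\Omega$ be the set of values $F$ of $\tilde F_t$ with $|q(F(\pi))|<\eta\norm{q}$. Choose a monomial at which $q$ has a coefficient of absolute value $\norm{q}$, and let $R\in\mathcal{N}$ send each polynomial to its coefficient at this monomial. The matrix of $R$ has one nonzero entry, equal to $1$. By Lemma \ref{escape},
$$R=\sum_{l=1}^rc_lJ^{2t}R_{F^{(l)}}$$
for some $r\leq M$ and some $F^{(l)}\in\Omega$ whose operators are linearly independent. By Cramer's rule, with a nonzero integer determinant as denominator, $|c_l|\leq(r-1)!\,(2J^{2t})^{r-1}$. Applying both sides to $q$ and evaluating at $\pi$,
$$\norm{q}\leq r!\,(2J^{2t})^{r-1}J^{2t}\eta\norm{q}\leq\tfrac12\norm{q},$$
a contradiction. This proves \eqref{ball}.

The point $\xi$ has the law of $\tilde F_t(\tilde\xi)$ for an independent copy $\tilde\xi$. So the first term in \eqref{small} is at most $1-\kappa$. Since $\log(1/\eta)=O(n^{12}p^{-1}\log(nK))$ uniformly in $(C,D)$, we get
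$$h(s)\leq1-\frac\kappa2\quad\hbox{for some}\quad s=O\Big(\frac{n^{12}\log(nK)}{p\rho}\Big).$$
By submultiplicativity,
$$\Lambda\leq s\sum_{j\geq0}\min\{1,n^2(1-\kappa/2)^j\}=O(sn^8\log n)=O\Big(\frac{n^{21}\log K}{p\rho}\Big).$$
Lemma \ref{reduce} completes the proof.
\end{proof}

For the asynchronous model, the law of $\xi$ is explicit. For other Dirichlet limits of products of random stochastic matrices, see \cite{cl}.

\begin{lemma}\label{uniform}
In the asynchronous model, $\xi$ is uniformly distributed on $\Delta$.
\end{lemma}

\begin{proof}
If agent $i\in C$ updates, the corresponding map acts only on the simplex of $C$. It sends the $i$th vertex to the barycenter and fixes the other vertices. It is thus an affine bijection from $\Delta$ onto $\{\pi\in\Delta:\pi_i=\min_{j\in C}\pi_j\}$. These $|C|$ sets have equal volumes and tile $\Delta$. So updating a uniformly chosen member of $C$ preserves the uniform law. The same holds for $D$, and all other updates act as the identity.

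Hence $F_t(\pi)$ is uniform for all $t$ if $\pi$ is uniform and independent of the updates. Since $F_t(\pi)\to\xi$, the lemma follows.
\end{proof}

\begin{lemma}[\cite{brg}]\label{remez}
Let $B\subset\R^m$ be a convex body, let $\Omega\subset B$ be measurable with positive volume, and let $q$ be a polynomial of degree at most $s$. Then
$$\sup_B|q|\leq\Big(\frac{4m\vol B}{\vol\Omega}\Big)^s\sup_\Omega|q|.$$
\end{lemma}

\begin{proof}[\bf Proof of Theorem \ref{T3}]
Here $\rho=1/n$. If $k=2$, then $X$ is a point and $h_{C,D}=0$. Let $k\geq3$. After changing the signs of the coordinates in $D$, the set $\Delta$ contains the simplex spanned by $0$ and the unit vectors. Each coefficient of $q\in\mathcal{Q}$ is a finite difference of its values at the vertices and edge midpoints of this simplex, with weights of total absolute value at most $16$. So $\norm{q}\leq16\sup_\Delta|q|$. By Lemmas \ref{uniform} and \ref{remez},
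$$P\big(|q(\xi)|<\eta\norm{q}\big)\leq16n\sqrt\eta.$$
Taking $\eta=e^{-2t/(5n)}$ in \eqref{small} gives $h(t)\leq20n^5e^{-t/(5n)}$. Hence $\Lambda=O(n\log n)$, and the upper bound follows from Lemma \ref{reduce}.

For the lower bound, put two agents at distance $1$ and all others far from them and from each other. The distance between the two is halved with probability $2/n$ at each step, and is otherwise unchanged. So $E(T_\delta)=\frac n2\lceil\log_2(1/\delta)\rceil$.
\end{proof}

\section{conclusion}
Energy estimates bound how long the clusters of the mixed model take to become small. In dimension at least two, they do not bound how long small clusters may wait before they meet. For i.i.d.\ stubbornness satisfying \eqref{H}, the expected freezing time is bounded over all initial opinions exactly when the law is not resonant, and it is enough that the update sets separate the agents. The asynchronous HK model freezes in an expected $O(n^5)$ steps in every dimension.

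When several agents can be absolutely open-minded at once, nonresonance still suffices for finitely supported laws. In that case we have neither a necessary and sufficient condition nor a polynomial bound. The optimal powers of $n$ in Theorems \ref{T2} and \ref{T3} also remain open.

\end{document}
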